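\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\rb}{\rho_{\mathrm b}}
\newcommand{\xs}{\xi_{\mathrm s}}
\newcommand{\xb}{\xi_{\mathrm b}}
\newcommand{\nb}{\nu_{\mathrm b}}
\newcommand{\nw}{\nu_{\mathrm w}}
\newcommand{\ngap}{\nu_{\mathrm g}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Subleading free energy and depletion layer in the pushed phase]{Subleading free energy and depletion layer of pushed Coulomb and Yukawa gases in dimension $d\geq3$}
\author{Claude}
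\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ particles in dimension $d\geq3$, with Coulomb or screened Coulomb repulsion and at fixed temperature, pushed against a hard wall. Assuming that the support of the gas is smooth and connected, and that its bulk and surface densities are smooth and positive, we compute the first subleading corrections to the free energy. In $d=3$ they are of order $N^{3/2}$, $N^{4/3}$ and $N^{5/4}$. Their coefficients are local functionals of the densities, expressed through two jellium constants that do not depend on the screening. The last term comes from an effect that mean-field theory misses: the bulk detaches from the charge on the wall, leaving a depleted layer of explicit thickness, of order $N^{-1/4}$ in $d=3$. For radial uniformly convex potentials, the expansion of the excess free energy holds uniformly down to a distance of order $N^{-1/d}$ from the pushed-to-pulled transition, up to an additional remainder $O(N\log N)$.
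\end{abstract}

\maketitle

\section{Introduction}

A trapped gas of repelling particles undergoes a phase transition when a hard wall starts to compress it. This \emph{pushed-to-pulled} transition is familiar from random matrices~\cite{MS}. Cunden, Facchi, Ligab\`o and Vivo~\cite{CFLV18,CFLV19} showed that it is of third order for radial Coulomb and Yukawa gases in every dimension, and traced it to the excess charge that condenses on the wall. They left open the subleading corrections in the number of particles, and the crossover between the two phases. For $d\geq3$ we compute here the first corrections and the pushed tail of the crossover.

The setting is the following. Let $m\geq0$, let $\Omega_d$ be the area of the unit sphere, and let $\Phi$ be the decaying solution of
\begin{equation}
\D\Phi=\Omega_d\delta,\qquad \D=-\Delta+m^2 .
\end{equation}
Thus $\Phi(x)=e^{-m|x|}/|x|$ in $d=3$. (The parameter $a>0$ of~\cite{CFLV18} is set to $1$ by rescaling the energy.) For particles in a closed container $\Cc\subset\R^d$, at fixed $\beta>0$, put
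\begin{equation}
E=\sum_{i<j}\Phi(x_i-x_j)+N\sum_iV(x_i),\qquad Z_N(\Cc)=\int_{\Cc^N}e^{-\beta E}\,\de x_1\cdots\de x_N .
\end{equation}
The potential $V$ is smooth and grows at least linearly. Write $\langle\nu,\nu'\rangle=\iint\Phi(x-y)\,\de\nu(x)\de\nu'(y)$. To leading order the free energy is $N^2\EE[\rho]$, where $\rho$ minimizes $\EE[\rho]=\frac12\langle\rho,\rho\rangle+\int V\de\rho$ among probability measures on $\Cc$. We make the following assumption.

\medskip\noindent\textbf{(H)} The support $\Sigma$ of $\rho$ is the closure of a bounded, connected, smooth domain, and
\begin{equation}
\de\rho=\rb\mathbf 1_\Sigma\,\de x+\sigma\,\de S .
\end{equation}
Here $\de S$ is the area measure on a union $\Gamma$ of components of $\partial\Sigma$. The densities $\rb$ and $\sigma$ are smooth and strictly positive on $\Sigma$ and $\Gamma$, respectively. For a constant $\mu$, the function $u=\Phi*\rho+V-\mu$ satisfies the Euler-Lagrange conditions $u=0$ on $\Sigma$ and $u\geq0$ on $\Cc$.
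\medskip

The pulled phase corresponds to $\Gamma=\emptyset$. No symmetry is required. For instance, (H) holds for every smooth connected container in the interior of the unconstrained gas, if the unconstrained density is positive on it: one obtains $\rho$ by sweeping the excluded charge onto the wall and adding a multiple of the capacitary measure. For $m=0$, (H) also covers a spherical hole inside a smooth droplet, as in the problem of Jancovici, Lebowitz and Manificat~\cite{JLM}.

What is known beyond the leading order? Hard-wall expansions exist for the log-gas on the line~\cite{BEMN} and for the determinantal gas in the plane~\cite{CMV,Charlier,LGMS}. In higher dimensions, recent work on walls concerns the mean-field problem~\cite{BLY,Wall}. The next-order theory of Coulomb and Riesz gases~\cite{RS,PS,AS,Serfaty} assumes that the equilibrium measure has a bounded density. In the pushed phase, instead, a $d$-dimensional and a $(d-1)$-dimensional gas are in contact and exchange particles.

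Two constants enter the answer. For a finite set $X=\{x_i\}\subset\R^d$ and a background charge $\nu$, define
\begin{equation}
W(X,\nu)=\sum_{i<j}\Phi(x_i-x_j)-\sum_i\Phi*\nu(x_i)+\tfrac12\langle\nu,\nu\rangle,\qquad J(\nu)=\inf_XW(X,\nu),
\end{equation}
where the number of points is free. For $m=0$, let $-\xb$ be the limit of $J$ per unit volume for unit density on a large cube. Let $-\xs$ be the limit per unit area for unit surface density on a large flat $(d-1)$-dimensional cube. These are jellium ground-state energies~\cite{Lewin}; we check below that they exist and that $\xb,\xs>0$. Set
\[
p=2-\frac1{d-1},\quad q=2-\frac2d,\quad \gamma=2-\frac{3}{2(d-1)},\quad K_d=\frac23\Big(\frac2{\Omega_d}\Big)^{1/2}(p\,\xs)^{3/2}.
\]

\begin{theorem}\label{th:free}
Let $d\geq3$ and assume (H). There is $\theta=\theta(d)>0$ such that
\[
-\beta^{-1}\log Z_N(\Cc)=N^2\EE[\rho]+\mathcal S_N[\rho]+O(N^{\gamma-\theta}),
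\]
where
\begin{equation}\label{eq:S}
\mathcal S_N[\rho]=-\xs N^{p}\!\int_\Gamma\sigma^p\de S-\xb N^{q}\!\int_\Sigma\rb^{\,q}\,\de x-K_dN^{\gamma}\!\int_\Gamma\rb^{1/2}\sigma^{3(p-1)/2}\de S .
\end{equation}
\end{theorem}

In three dimensions this reads
\begin{equation}
\mathcal S_N=-\xs N^{3/2}\!\int_\Gamma\sigma^{3/2}-\xb N^{4/3}\!\int_\Sigma\rb^{4/3}-\sqrt{\frac{3\xs^3}{4\pi}}\,N^{5/4}\!\int_\Gamma\rb^{1/2}\sigma^{3/4}.
\end{equation}
The second term of~\eqref{eq:S} is the known bulk correction~\cite{RS}. It has the same order as the third in $d=4$. For $d\geq5$ it is smaller, and may be hidden by the remainder. The first term has the form conjectured for charges on a sphere by Kuijlaars and Saff~\cite{KS}.

Where does the third term come from? It signals that the bulk does not reach the wall. Describe points of $\Sigma$ near $\Gamma$ by their foot point $y\in\Gamma$ and their depth $t\geq0$, and let
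\begin{equation}\label{eq:H}
h=N^{-\frac1{2(d-1)}},\qquad H(y)=\Big(\frac{2p\,\xs\,\sigma(y)^{p-1}}{\Omega_d\,\rb(y)}\Big)^{1/2}.
\end{equation}
Note that $h$ is much larger than the bulk spacing $N^{-1/d}$.

\begin{theorem}\label{th:gap}
Let $d\geq3$, assume (H) with $\Gamma\neq\emptyset$, and let $N$ be large.

(i) For each $f\in C_c^\infty(\Gamma\times(0,\infty))$, with Gibbs probability at least $1-e^{-N}$,
\[
\frac1{Nh}\sum_if(y_i,t_i/h)=\int_\Gamma\rb(y)\int_{H(y)}^\infty f(y,t)\,\de t\,\de S+O(N^{-\theta}).
\]

(ii) Suppose that $u>0$ on $\Cc\setminus\Sigma$, for example that the gas fills the container. There is $c_0>0$ such that no minimizer of $E$ has a particle at depth $0<t<c_0h$.
\end{theorem}

Finally we return to the radial problem of~\cite{CFLV18}. Let $\rho_R$ be the equilibrium measure in the ball $B_R$. Let $R_\star$ be the radius of the unconstrained gas, $\rho_\star$ its density at the edge, and $F(R)=\EE[\rho_R]-\EE[\rho_{R_\star}]$.

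\begin{theorem}\label{th:cross}
Let $d\geq3$, let $V$ be smooth, radial and uniformly convex, and fix $R_0\in(0,R_\star)$. Put $z=(N\rho_\star)^{1/d}(R_\star-R)$. There are $z_0,\theta>0$ such that, uniformly for $R\geq R_0$ and $z\geq z_0$,
\begin{align*}
-\frac1\beta\log\frac{Z_N(B_R)}{Z_N(\R^d)}={}&N^2F(R)+\mathcal S_N[\rho_R]-\mathcal S_N[\rho_{R_\star}]\\
&+O\big(N^{2-3/d}z^{3(p-1)/2-\theta}+N\log N\big).
\end{align*}
\end{theorem}

We first reduce the problem to the study of $J$. We then treat a bulk charge and a surface charge separately, and finally put them in contact.

\section{Ground states in a background charge}

The positive constants $c$, $C$ and $\theta$ may change from line to line. A \emph{charge} is a compactly supported signed measure made of a bounded volume density and a bounded density on a smooth hypersurface. Its potential is continuous. Given $X$ and $\nu$, write $\delta_X=\sum_i\delta_{x_i}$, $\phi=\Phi*(\delta_X-\nu)$ and $\phi_i=\phi-\Phi(\cdot-x_i)$. Then
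\begin{align}
W(X,\nu)&=\tfrac12\sum_i\phi_i(x_i)-\tfrac12\int\phi\,\de\nu,\label{eq:W}\\
W(X,\nu+\alpha)&=W(X,\nu)-\int\phi\,\de\alpha+\tfrac12\langle\alpha,\alpha\rangle.\label{eq:shift}
\end{align}

Off $\supp\nu$ we have $\D\phi_i\geq0$, and $\phi_i\to0$ at infinity. By the minimum principle, $x_i$ can be either deleted or moved into $\supp\nu$ without increasing $W$. There $W$ grows quadratically with the number of points. Hence $J(\nu)$ is attained by some $X\subset\supp\nu$, which we call a \emph{ground state}.

If $\nu\geq0$ has mass $N$, let $J_N(\nu)$ be the infimum of $W$ over $N$-point configurations. Now $\phi_i$ has total charge $-1$, so it is negative somewhere and attains its minimum on $\supp\nu$. Hence $J_N(\nu)$ is also attained in $\supp\nu$, by a \emph{neutral ground state}. In both cases there is $A\geq0$ with
\begin{equation}\label{eq:min}
\phi\geq-A\ \text{ on }\R^d,\qquad \phi_i(x_i)=\min\phi_i\leq-A\ \text{ for all }i.
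\end{equation}
In the first case $A=0$, as one sees by adding, moving or deleting a point. In the second take $A=-\max_i\phi_i(x_i)$.

For $b\leq1$, tile $\R^d$ with cubes $Q$ of side $b$, and set
\[
[\alpha]_Q=\sup_x\int_Q|x-y|^{2-d}\,\de|\alpha|(y),\qquad[\alpha]=\sum_Q[\alpha]_Q.
\]
We say that $\alpha$ has \emph{scale} $b$ if $[\alpha]_Q\leq Cb^{2-d}$ for all $Q$. Volume densities $O(b^{-d})$ and surface densities $O(b^{1-d})$ have scale $b$.

The next lemma uses the maximum principle in a way that goes back to an unpublished argument of Lieb. See~\cite{PS,LRY,Lewin} for separation and potential bounds of this kind.

\begin{lemma}\label{le:pot}
Let $\nu\geq0$ have scale $b$. In a ground state, neutral or not, the points are $4cb$-separated, $|\phi_i|\leq Cb^{2-d}$ on $B(x_i,cb)$, and $|\phi|\leq Cb^{2-d}$ outside these balls.
\end{lemma}

\begin{proof}
Rescale to $b=1$. Let $G$ be the Green function of $\D/\Omega_d$ in $B(x_i,1)$. Since $\phi+A\geq0$, in this ball
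\[
\phi+A\geq\sum_jG(\cdot,x_j)+\frac{m^2A}{\Omega_d}\int G(\cdot,y)\,\de y-C.
\]
Subtract $\Phi(\cdot-x_i)$ and evaluate at $x_i$. By~\eqref{eq:min}, $\sum_{j\neq i}G(x_i,x_j)+cm^2A\leq C$. This gives the separation, and $m^2A\leq C$.

On $B(x_i,2c)$, the function $\phi_i+A$ therefore differs by $O(1)$ from a solution of $\D v=0$ with boundary values $\geq-C$ and with $v(x_i)\leq C$. Harnack's inequality gives $|\phi_i+A|\leq C$ on $B(x_i,c)$. Outside these balls $\D\phi\leq0$, so $-A\leq\phi\leq(C-A)_+$.

It remains to bound $A$ in the neutral case. If $A$ were large, $\phi$ would be negative on the boundary of each ball and have negative integral over it. For $m>0$ this gives $\int\phi<0$. For $m=0$ it gives $\limsup_{x\to\infty}|x|^{d-2}\phi<0$. Both contradict neutrality.
\end{proof}

\begin{lemma}\label{le:lip}
For any charges $\nu\leq\nu'$ we have $J(\nu)\geq J(\nu')$. If $\nu\geq0$ and the signed charge $\alpha$ have scale $b$, then $J(\nu+\alpha)\geq J(\nu)-C[\alpha]$.
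\end{lemma}

\begin{proof}
Let $\alpha\geq0$, let $j(s)=J(\nu+s\alpha)$, and let $\phi^s$ be the potential of a corresponding ground state. By~\eqref{eq:shift},
\[
j(s')\leq j(s)-(s'-s)\int\phi^s\de\alpha+\tfrac12(s'-s)^2\langle\alpha,\alpha\rangle .
\]
Sum this over a partition of $[0,1]$ whose mesh tends to zero. Going upwards and using $\phi^s\geq0$ gives $j(1)\leq j(0)$. If $\nu\geq0$, Lemma~\ref{le:pot} gives $\int\phi^s\de\alpha\leq C[\alpha]$, and going downwards gives $j(0)\leq j(1)+C[\alpha]$. For signed $\alpha$, use $J(\nu+\alpha)\geq J(\nu+|\alpha|)$.
\end{proof}

\begin{lemma}\label{le:red}
Assume (H), and let $\nu=N\rho$ have scale $b\geq1/N$. Put $\mathcal R=b^{4-2d}+N\log N$. Then
\[
-\beta^{-1}\log Z_N(\Cc)=N^2\EE[\rho]+J(\nu)+O(\mathcal R),
\]
and $W(X,\nu)\leq J(\nu)+C\mathcal R$ with Gibbs probability at least $1-e^{-N}$.
\end{lemma}

\begin{proof}
Substituting $V=u+\mu-\Phi*\rho$ gives the usual splitting
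\begin{equation}\label{eq:split}
E=N^2\EE[\rho]+W(X,\nu)+N\sum_iu(x_i).
\end{equation}
Hence $\min E=N^2\EE[\rho]+J_N(\nu)$.

Take a ground state for $J(\nu)$, with $N+n$ points. Since $\phi\geq0$, we have $n\geq0$. Testing $\D\phi$ against a fixed cutoff equal to $1$ near $\Sigma$ gives $n\leq Cb^{2-d}$. Deleting a set $I$ of $n$ points changes $W$ by
\[
-\sum_{i\in I}\phi_i(x_i)+\sum_{i<j\in I}\Phi(x_i-x_j).
\]
By~\eqref{eq:min}, $\sum_{j\neq i}\Phi(x_i-x_j)\leq\Phi*\nu(x_i)\leq CN$. So the mean change over all choices of $I$ is at most $Cnb^{2-d}+Cn^2$. Thus $J\leq J_N\leq J+Cb^{4-2d}$.

A neutral ground state is $c/N$-separated. Moving each of its points inside $\Sigma$ by at most $N^{-C}$ changes $E$ by at most $1$, so $Z_N\geq e^{-\beta\min E-CN\log N}$. Conversely, \eqref{eq:split} gives
\[
\int_{\Cc^N} e^{-\beta(E-\min E)/2}\leq\Big(\int_\Cc e^{-\beta Nu/2}\Big)^N\leq C^N.
\]
This yields the upper bound on $Z_N$ and, by Markov's inequality, the last assertion.
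\end{proof}

\section{Bulk energy}

We now show that $J$ is additive up to boundary terms. For bulk charges, estimates of this type are usually obtained by screening constructions~\cite{PS,AS}. Lemmas~\ref{le:pot} and~\ref{le:lip} allow us simply to cut off the potential, and this works for surface charges too.

Until Proposition~\ref{pr:bulk} we use units in which $b=1$. We write $m$ for the rescaled mass, so that all sets considered have diameter at most $C/m$. Suppose that $\nu\geq0$ and $\alpha$ have scale $1$, and that a compactly supported $\phi'$ solves $\D\phi'=\Omega_d(\delta_X-\nu-\alpha)$. By~\eqref{eq:W} and Lemma~\ref{le:lip},
\begin{equation}\label{eq:surg}
J(\nu)\leq\tfrac12\sum_i\phi'_i(x_i)-\tfrac12\int\phi'\,\de(\nu+\alpha)+C[\alpha].
\end{equation}

\begin{lemma}\label{le:add}
Let $\nu=\sum_l\nu_l$ have scale $1$, with $\nu_l\geq0$. Let $0\leq\chi_l\leq1$ be cutoffs with disjoint compact supports, with $\chi_l=1$ near $\supp\nu_l$. Let $r\geq1$ be a $1$-Lipschitz function such that, on $T=\bigcup_l\supp\nabla\chi_l$,
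\[
\dist(\cdot,\supp\nu)\geq cr,\qquad|\nabla^j\chi_l|\leq Cr^{-j}\quad(j=1,2).
\]
Then $|J(\nu)-\sum_lJ(\nu_l)|\leq C\int_{\dist(x,T)\leq1}r^{-2}\,\de x$.
\end{lemma}

\begin{proof}
Let $\phi$ be a ground-state potential for $\nu$. On $T$ we have $|\phi|\leq C$ and, by interior estimates, $|\nabla\phi|\leq C/r$. Apply~\eqref{eq:surg} to $\nu_l$ with $\phi'=\chi_l\phi$. The extra charge is $\alpha_l=(2\nabla\chi_l\cdot\nabla\phi+\phi\Delta\chi_l)/\Omega_d$, which is $O(r^{-2})$ and supported in $T$. Summing over $l$ and using~\eqref{eq:W} bounds $\sum_lJ(\nu_l)-J(\nu)$. For the opposite inequality, take ground-state potentials $\phi^l$ for the $\nu_l$, and apply~\eqref{eq:surg} to $\nu$ with $\phi'=\sum_l\chi_l\phi^l$.
\end{proof}

Let $k\in\{d-1,d\}$ and $L\geq2$. For $k=d$, a \emph{cell of size} $L$ is a cube of side $L$. For $k=d-1$, it is the image of a cube of side $L$ in $\R^k$ under a uniformly bi-Lipschitz map $\Psi$, with $|\nabla^j\Psi|\leq CL^{1-j}$ for $1\leq j\leq3$, into a hypersurface with a tubular neighbourhood of width $2L$. Put $e(L)=1/L$ for $k=d$, and $e(L)=(\log L)/L$ for $k=d-1$. Denote by $J^0$ the functional $J$ with $m=0$.

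\begin{lemma}\label{le:cells}
Let $\nu\geq0$ have bounded density on non-overlapping cells of sizes $L_l$, lying in the same hypersurface if $k=d-1$. Its restrictions $\nu_l$ to the cells satisfy
\[
\Big|J(\nu)-\sum_lJ^0(\nu_l)\Big|\leq C\sum_l\big(e(L_l)+m\big)L_l^k .
\]
\end{lemma}

\begin{proof}
Remove from each cell a boundary strip of large fixed width. By Lemma~\ref{le:lip} this costs $O(L_l^{k-1})$. Let $r=1$ if $k=d$. If $k=d-1$ let $r=(1+t^2)^{1/2}$, where $t$ is the distance to the hypersurface. Fix a smooth $\vartheta$ that rises from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Let $\chi_l$ be the product, over the faces of the cube, of $\vartheta(s/r)$, where $s$ is the signed distance to the face. For $k=d-1$, $s$ is measured from the parameter of the foot point. Lemma~\ref{le:add} applies. The error per cell is $O(L^{d-1})$ if $k=d$, and $O(L^{k-1}\int_1^Lr^{-1}\de r)$ if $k=d-1$.

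It remains to change the mass in one cell. Let $\phi$ be a ground-state potential for it, and $\Phi^0$ the Coulomb kernel. Let $\zeta$ be a cutoff supported in $B(0,c)$ and equal to $1$ near $0$. Set
\[
\phi'=\chi\phi+\sum_i\big(\zeta(\Phi^0-\Phi)\big)(\cdot-x_i).
\]
This function has Coulomb singularities, with the same regular parts $\phi_i(x_i)$. The difference $-\Delta\phi'-\D(\chi\phi)$ consists of $-m^2$ times the bounded function $\chi\phi-\sum_i(\zeta\Phi)(\cdot-x_i)$, and of terms with derivatives of $\zeta$. The latter are $O(m)$, because $|\nabla^j(\Phi^0-\Phi)|\leq Cm|x|^{3-d-j}$ for $j=0,1$. There are $O(L^k)$ points, and $m^2|\supp\chi|\leq CmL^k$. So~\eqref{eq:surg} gives $J^0\leq J+C(e(L)+m)L^k$. Exchanging the two kernels gives the converse.
\end{proof}

Let $\Pi$ be a flat cell of size $L$, that is, a parallelepiped. Tile a much larger cube by translates of $\Pi$, and discard the incomplete boundary layer using Lemma~\ref{le:lip}. By Lemma~\ref{le:cells}, the upper and lower limits of $J^0$ per unit volume of the large cube are both within $Ce(L)$ of $J^0(\mathbf 1_\Pi)/|\Pi|$. Hence $\xb$ and $\xs$ exist. By scaling, for a constant density $s\asymp1$,
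\begin{equation}\label{eq:flat}
J^0(s\mathbf 1_\Pi)=-\xi\,s^{1+(d-2)/k}|\Pi|+O\big(e(L)L^k\big),
\end{equation}
where $\xi=\xb$ or $\xs$. Both constants are positive. Indeed, placing one independent uniform point in each unit cube $Q$ gives the mean energy $-\frac12\sum_Q\langle\mathbf 1_Q,\mathbf 1_Q\rangle$.

We return to the original units, and write $\ell=N^{-1/d}$.

\begin{proposition}\label{pr:bulk}
Let $\rb$ be smooth and positive. Let $U$ be either $\Sigma$, with $\epsilon=1$, or a spherical shell of bounded radius and thickness of order $\epsilon\in[\ell,1]$. Then
\[
J(N\rb\mathbf 1_U)=-\xb\int_U(N\rb)^q+O\big(N^2\ell^2\sqrt{\epsilon\ell}\big).
\]
\end{proposition}

\begin{proof}
The charge has scale $\ell$. Take a grid of side $s=2\sqrt{\epsilon\ell}$. Discard the cubes that meet $\partial U$, and replace $\rb$ by its minimum on each of the others. By Lemma~\ref{le:lip} this costs $O(N^2\ell^2s)$. Lemma~\ref{le:cells} and~\eqref{eq:flat} give the claim, with the further error $O(N^2\ell^2\epsilon\ell/s)$.
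\end{proof}

\section{Surface energy}

The same argument is too crude on the wall. The bulk induces a modulation of the surface density, and the error made by freezing that modulation is as large as the last term of~\eqref{eq:S}. We therefore have to identify the first-order response to a deformation. As in the treatment of the anisotropy by Lebl\'e and Serfaty~\cite{LS,Serfaty}, we do so by comparing with a much larger deformation.

Let $k=d-1$. In the next two lemmas $m=0$, $Q\subset\R^k$ is a closed cube of side $L\geq2$, and $\Psi_0:\R^k\to\R^d$ is affine and uniformly bi-Lipschitz. For $X\subset Q$, put $\omega=\delta_X-\mathbf 1_Q\,\de x$ and
\[
W_\Psi(X)=\frac12\iint_{x\neq y}\Phi\big(\Psi(x)-\Psi(y)\big)\,\de\omega\,\de\omega .
\]
The first lemma is a commutator estimate of the type used in~\cite{LS,Serfaty}. The decomposition into Bessel kernels follows~\cite{HRS}.

\begin{lemma}\label{le:comm}
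Suppose that $|X|\leq CL^k$, and that $|\nabla^jK(x,y)|\leq|x-y|^{2-d-j}$ on $2Q\times2Q$ for $0\leq j\leq2k$. Then
\[
\Big|\iint_{x\neq y}K\,\de\omega\,\de\omega\Big|\leq C\big(W_{\Psi_0}(X)+CL^k\big).
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $\Psi_0$ is an isometry. Let $B$ be the function on $\R^k$ with Fourier transform $(1+|\cdot|^2)^{-k}$. It is bounded, positive and exponentially decaying, and $\Phi(x)=c\int_0^\infty B(x/r)r^{1-d}\de r$. Let $I(r)=\iint B((x-y)/r)\,\de\omega\,\de\omega$, diagonal included. Up to a constant, this is the squared $H^{-k}$ norm of the image of $\omega$ under $x\mapsto x/r$.

The part $r<1$ of $\Phi$ is positive and integrable on $\R^k$, and it exceeds $c|x|^{2-d}$ for $|x|\leq2$. The part $r>1$ is bounded. Therefore
\begin{equation}\label{eq:coer}
\int_1^\infty I(r)r^{1-d}\de r+\sum_{0<|x_i-x_j|\leq2}|x_i-x_j|^{2-d}\leq C\big(W_{\Psi_0}(X)+CL^k\big).
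\end{equation}
Cut $K$ off outside $Q\times Q$, and decompose it smoothly as $K_0+\int_1^{CL}K_r\,\de r/r$. Here $K_0$ is supported in $|x-y|\leq2$, and $K_r$ in $|x-y|\asymp r$. The contribution of $K_0$ is at most $C$ times the sum in~\eqref{eq:coer}, plus $CL^k$. The kernel $r^{d-2}K_r(rx,ry)$ has $2k$ bounded derivatives and is supported within a bounded distance of the diagonal. By Schur's test it defines a bounded form on $H^{-k}$. So $K_r$ contributes at most $Cr^{2-d}I(r)$, and~\eqref{eq:coer} concludes the proof.
\end{proof}

\begin{lemma}\label{le:cell}
Let $\Psi=\Psi_0+\tau\psi$, where $|\nabla^j\psi|\leq L^{1-j}$ on $Q$ for $1\leq j\leq2k$, and $0\leq\tau\leq c$. Let $s\,\de S$ be the image of $\mathbf 1_Q\,\de x$ under $\Psi$. Then
\[
\Big|J^0(s\,\de S)+\xs\int s^p\de S\Big|\leq CL^k\big(L^{-1}+\tau L^{-1/4}\big)\log L .
\]
\end{lemma}

\begin{proof}
We may take $L$ large, and extend $\psi$ to $\R^k$ with comparable bounds. For $|\tau|\leq c$, let $L^kg(\tau)$ be the expression inside the absolute value. We have $J^0(s\,\de S)=\min_{X\subset Q}W_\Psi(X)\leq0$, and a minimizer has $|X|\leq CL^k$ by Lemma~\ref{le:pot}. For such $X$, Lemma~\ref{le:comm} gives
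\[
|W_\Psi-W_{\Psi_0}|\leq C|\tau|(W_{\Psi_0}+CL^k).
\]
So, for all $|\tau|\leq c$, the minimum can be restricted to the fixed class $|X|\leq CL^k$, $W_{\Psi_0}(X)\leq CL^k$. Together with~\eqref{eq:flat}, this gives
\begin{equation}\label{eq:g1}
|g(\tau)|\leq C\big(e(L)+|\tau|\big).
\end{equation}
On the same class, Lemma~\ref{le:comm} gives $|\partial_\tau^2W_\Psi|\leq CL^k$. The second derivative of $\int s^p\de S=\int_Q(\operatorname{Jac}\Psi)^{1-p}$ obeys the same bound. A minimum of concave functions is concave, so $\tilde g(\tau)=g(\tau)-C\tau^2$ is concave.

Next divide $Q$ into cubes of side about $\sqrt L$. On each of them, $\Psi$ differs from its tangent map by a deformation of the above form with amplitude $CL^{-1/2}$. Lemma~\ref{le:cells} and~\eqref{eq:g1} give, for all $|\tau|\leq c$,
\[
|g(\tau)|\leq CT^2,\qquad T=L^{-1/4}(\log L)^{1/2}.
\]
This proves the lemma when $\tau\geq T$. For $\tau<T$, concavity between $0$ and $\pm T$ gives $\tilde g(\pm\tau)\geq-Ce(L)-C\tau T$. Then also $\tilde g(\tau)\leq2\tilde g(0)-\tilde g(-\tau)\leq Ce(L)+C\tau T$.
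\end{proof}

\begin{proposition}\label{pr:surf}
Let $\eta$ be small and $b\leq\eta^2$. Let $s\asymp b^{1-d}$ be a smooth density on $\Gamma$, with $|\nabla^js|\leq Cb^{1-d}\eta\,(\eta/b)^j$ for $1\leq j\leq2k$. Then, for any fixed $m\geq0$,
\[
J(s\,\de S)=-\xs\int_\Gamma s^p\,\de S+O\big(b^{3-2d}\eta^{1+\theta}\big).
\]
\end{proposition}

\begin{proof}
Fix a smooth triangulation of $\Gamma$, and measure lengths in units of $b$. Let $\Lambda$ be a power of $2$ of order $\eta^{-1-1/(16k)}$. Fill each parameter simplex with maximal dyadic cubes of side $2\leq L\leq\Lambda$. There are $O((bL)^{1-k})$ cubes of each side $L<\Lambda$. The uncovered fraction of the area is $O(b)$, and we discard it by Lemma~\ref{le:lip}.

On each cube, the pulled-back density $\tilde s$ satisfies
\[
L^j|\nabla^j\tilde s|\leq C\eta(\eta\Lambda)^j\leq C\eta^{7/8}\qquad(1\leq j\leq2k).
\]
Consider the triangular (Knothe-Rosenblatt) map of the cube that sends the mean of $\tilde s$ to $\tilde s$. The components of its inverse are ratios of partial integrals of $\tilde s$. So, after rescaling to the unit cube, it is $O(\eta^{7/8})$-close to the identity in $C^{2k}$. In the same sense the chart is $O(b\Lambda)$-close to an affine map, and $b\Lambda\leq C\eta^{7/8}$. After a bounded dilation, Lemma~\ref{le:cell} applies to their composition with $\tau=C\eta^{7/8}$.

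We sum over the cells by Lemma~\ref{le:cells}. Per unit area, the total error is at most
\[
C\big(\Lambda^{-1}+\eta^{7/8}\Lambda^{-1/4}+b+\eta^{7/8}b\Lambda\big)\log^2\Lambda\leq C\eta^{1+\theta}.
\]
The area is of order $b^{1-d}$ in these units, and the unit of energy is $b^{2-d}$.
\end{proof}

\section{Depletion layer}

We now put the two charges in contact. To be able to approach the transition, we allow a small surface density $\sigma=\epsilon\sigma_1$, with $\epsilon\leq1$ and $\sigma_1$ uniformly smooth and positive. Write $\nb=N\rb\mathbf 1_\Sigma\,\de x$, $\nw=N\sigma\,\de S$ and $\nu=\nb+\nw$. Define
\[
b=(N\epsilon)^{-1/(d-1)},\qquad h=\sqrt{\epsilon b},\qquad\eta=b/h=h/\epsilon ,
\]
and assume that $\eta$ is small. Then
\begin{equation}\label{eq:scales}
b^{2-d}=Nh^2,\qquad b^{3-2d}\eta=N^2h^3,\qquad\ell/h=\eta^{1-2/d},\qquad b\leq\ell\leq h\leq\eta .
\end{equation}
In particular $\nu$ has scale $b$, and $b\leq\eta^2$. Define $H$ by~\eqref{eq:H}, with $\sigma_1$ in place of $\sigma$, and put
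\[
\kappa=p\,\xs(N\sigma)^{p-1}=\tfrac12\Omega_dN\rb\,(hH)^2\qquad\text{on }\Gamma.
\]

A heuristic energy balance explains what follows. By Proposition~\ref{pr:surf}, a particle gains the correlation energy $\kappa$ when it joins the wall. The same gain drives the overcharging of surfaces in electrolytes~\cite{GNS}. Per unit area, moving a slab of thickness $t$ to the wall gains $\kappa N\rb t$ and costs the field energy $\Omega_d(N\rb)^2t^3/6$. The optimum is $t=hH$, with a net gain of $\frac23\kappa N\rb hH$.

The proof starts by showing that some gap must open.

\begin{lemma}\label{le:gap}
Consider a background made of $\nw$ and of a volume density on $\Sigma$ with values in $[0,CN]$. No ground state, neutral or not, has a point at depth $0<t<c_0h$.
\end{lemma}

\begin{proof}
For a large constant $M$, every ball of radius $Mb$ centred on $\Gamma$ contains a point of $X$. Otherwise, testing $\D\phi$ against a bump function in that ball and using Lemma~\ref{le:pot} would give $cM^{d-1}\leq CM^{d-2}$.

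Let $r=c_0h$, and suppose that $x_i$ has depth in $(0,r)$. By~\eqref{eq:min}, the function $U=\phi_i-\phi_i(x_i)$ is nonnegative, and $\D U\geq-CN$ in the interior of $\Sigma$. It is $C^1$ near $x_i$, where it vanishes together with its gradient. Let $x'$ lie on the same normal as $x_i$, deeper by $2r$. Hopf's barrier in $B(x',2r)\setminus B(x',r)$ gives
\[
0=|\nabla U(x_i)|\geq\frac cr\inf_{B(x',r)}U-CNr .
\]
Hence $U(x'')\leq CNr^2$ at some $x''\in B(x',r)$.

For $0<t<r/2$, consider the part of $B(x_i,10r)$ of depth greater than $t$. Its $\D$-harmonic measure seen from $x''$ has density at least $cr^{1-d}$ on the surface of depth $t$ inside $B(x_i,5r)$. So the integral of $U$ over this piece of surface is at most $CNr^{d+1}$. Since $\eta$ is small, we may integrate over $0<t<(M+1)b$:
\[
\int_{B(x_i,5r)\cap\{0<t<(M+1)b\}}U\leq CNr^{d+1}b .
\]

On the other hand, $B(x_i,4r)$ contains at least $c(r/b)^{d-1}$ other points $x_j$ of depth at most $Mb$. By Lemma~\ref{le:pot}, $U\geq\Phi(\cdot-x_j)-Cb^{2-d}\geq b^{2-d}$ on disjoint balls $B(x_j,cb)$. A fixed fraction of each ball lies in the region of integration. The integral is therefore at least $cb^{2-d}r^{d-1}b$. By~\eqref{eq:scales} we obtain $r^2\geq ch^2$, with $c$ independent of $c_0$. This is false for small $c_0$.
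\end{proof}

Next we construct the depleted layer. On $\Sigma$ define
\[
w=(1-C_1h)\,\tfrac12\Omega_dN\rb(y)\big(hH(y)-t\big)_+^2,\qquad\ngap=-\D w/\Omega_d,\qquad\nu'=\nb-\ngap ,
\]
where $\D w$ is taken in the interior of $\Sigma$. On the layer $\{t<hH\}$ we have $-\D w=\partial_t^2w+O(Nh)$. So, for $C_1$ large, $0\leq\ngap\leq\nb$, and $\nu'$ has density $O(Nh)$ on the layer. Also $w=\kappa+O(Nh^3)$ on $\Gamma$.

Let $\mathcal O$ be the component of $\R^d\setminus\Gamma$ containing the interior of $\Sigma$, and extend $w$ to $\mathcal O$ by zero. Let $\hat w$ solve $\D\hat w=0$ in $\mathcal O$, with $\hat w=w$ on $\Gamma$ and with decay at infinity if $\mathcal O$ is unbounded. All derivatives of $\hat w$ are $O(Nh^2)$. The function $(w-\hat w)\mathbf 1_{\mathcal O}$ vanishes on $\Gamma$. It is the potential of the double layer
\[
\omega_0=g_0\,\de S-\ngap,\qquad g_0=\partial_t(\hat w-w)/\Omega_d=N\rb hH+O(Nh^2).
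\]
All derivatives of $g_0$ are $O(Nh)$. Integration across the layer gives
\[
\langle\omega_0,\omega_0\rangle=\int(\hat w-w)\,\de\ngap=\frac23\int_\Gamma\kappa N\rb hH\,\de S+O(N^2h^4).
\]
Therefore
\begin{align}
\mathcal G&:=\int_\Gamma wg_0\,\de S-\tfrac12\langle\omega_0,\omega_0\rangle\nonumber\\
&=K_d\int_\Gamma(N\rb)^{1/2}(N\sigma)^{3(p-1)/2}\de S+O(N^2h^4).\label{eq:G}
\end{align}

\begin{proposition}\label{pr:main}
Let $\mathcal M=J(\nb)-\xs\int_\Gamma(N\sigma)^p\de S-\mathcal G$. Then
\begin{equation}\label{eq:main}
J(\nu)=\mathcal M+O(N^2h^3\eta^\theta).
\end{equation}
Moreover, let $f\in C_c^\infty(\Gamma\times(0,\infty))$, $f_h=f(y,t/h)$ and $|s|\leq cNh^2$. Every finite configuration $X$ satisfies, with constants depending on $f$,
\begin{equation}\label{eq:stab}
s\int f_h\,\de(\delta_X-\nu')\leq W(X,\nu)-\mathcal M+CN^2h^3\eta^\theta+Cs^2/h .
\end{equation}
\end{proposition}

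\begin{proof}
Suppose that a function $g$ on $\Gamma$ satisfies
\begin{equation}\label{eq:gb}
|\nabla^jg|\leq CNh^{1-j}\qquad(0\leq j\leq2d-2).
\end{equation}
Then $g/(N\sigma)=O(\eta)$, and Proposition~\ref{pr:surf} applies to $N\sigma+g$. By Taylor's formula and~\eqref{eq:scales},
\begin{equation}\label{eq:wall}
J(\nw+g\,\de S)=-\xs\int_\Gamma(N\sigma)^p\de S-\int_\Gamma wg\,\de S+O(N^2h^3\eta^\theta).
\end{equation}

\emph{Upper bound.} Let $\nu^\circ$ be $\nb$ with the layer removed, and let $\nu^*=\nw+g_0\,\de S$. Take ground states for these two charges. Denote their total charges (points minus background) by $\omega^\circ,\omega^*$, and their potentials by $\phi^\circ,\phi^*$. We have $\nu\geq\nu^\circ+\nu^*-\omega_0$ and $\langle\omega^*,\omega_0\rangle=0$. By monotonicity, and using the union of the two configurations as a trial state,
\[
J(\nu)\leq J(\nu^\circ)+J(\nu^*)+\tfrac12\langle\omega_0,\omega_0\rangle+\langle\omega^\circ,\omega_0\rangle+\langle\omega^\circ,\omega^*\rangle .
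\]
Lemmas~\ref{le:pot} and~\ref{le:lip}, at scale $\ell$, show that $J(\nu^\circ)-J(\nb)$ and $\langle\omega^\circ,\omega_0\rangle=\int\phi^\circ\de\omega_0$ are $O(N^2\ell^2h)$.

Let $\chi$ be a cutoff in $\mathcal O$ that rises from $0$ to $1$ between the depths $\frac14h\min H$ and $\frac12h\min H$. In that region $\phi^\circ=O(N\ell^2)$, $\phi^*=O(Nh^2)$ and $\nabla\phi^*=O(Nh)$. Hence
\[
\langle\omega^\circ,\omega^*\rangle=\frac1{\Omega_d}\int\phi^\circ\,\D(\chi\phi^*)=O(N^2\ell^2h).
\]
Since $N^2\ell^2h=N^2h^3\eta^{2-4/d}$, equation~\eqref{eq:wall} with $g=g_0$ gives the upper bound in~\eqref{eq:main}.

\emph{Lower bound.} Let $\alpha=s\,\D f_h/\Omega_d$, so that $\Phi*\alpha=sf_h$ and $|\alpha|\leq\nb$. Take a ground state for $\nu+\alpha$, with potential $\phi$. By Lemma~\ref{le:gap}, it consists of points $X_{\mathrm w}$ on $\Gamma$ and points $X_{\mathrm b}$ at distance at least $c_0h$ from $\Gamma$.

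Let $v$ be the Green potential of $\delta_{X_{\mathrm b}}-\nb-\alpha$ in $\mathcal O$, extended by zero. Then $v=\Phi*(\delta_{X_{\mathrm b}}-\nb-\alpha+g\,\de S)$, where $g=-\partial_tv/\Omega_d$ is the induced charge. Because $v=0$ on $\Gamma$, the energy splits exactly:
\begin{equation}\label{eq:orth}
J(\nu+\alpha)=W(X_{\mathrm w},\nw+g\,\de S)+W(X_{\mathrm b},\nb+\alpha-g\,\de S).
\end{equation}

We check that $g$ satisfies~\eqref{eq:gb}. In $\mathcal O$, the function $\phi-v$ is the Poisson integral of $\phi|_\Gamma$. By Lemma~\ref{le:pot}, the mean of $|\phi|$ over every ball of radius $b$ in $\Gamma$ is $O(Nh^2)$. The Poisson kernel is at most $Ct/|x-y|^d$. It follows that $\phi-v$, and hence $v$, is $O(Nh^2)$ at depth $c_0h/2$. At smaller depths there are no points of $X_{\mathrm b}$, and $|\nabla^j\D v|\leq CNh^{-j}$. The maximum principle gives $v=O(Nh^2)$ there, and boundary Schauder estimates at scale $h$ give~\eqref{eq:gb}. The first term of~\eqref{eq:orth} is thus at least the right-hand side of~\eqref{eq:wall}.

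In the second term we complete the square. Put $\omega'=\delta_{X_{\mathrm b}}-\nu'-\alpha$. Its induced charge is $g-g_0$, so Green's formula gives $\int_\Gamma w(g-g_0)\,\de S=-\int\hat w\,\de\omega'$. Separating off the double layer $\omega_0$, whose potential is $w-\hat w$, we find
\begin{equation}\label{eq:square}
\begin{split}
&W(X_{\mathrm b},\nb+\alpha-g\,\de S)-\int_\Gamma wg\,\de S\\
&\qquad=W\big(X_{\mathrm b},\nu'+\alpha-(g-g_0)\,\de S\big)+\int w\,\de\omega'-\mathcal G .
\end{split}
\end{equation}
The background on the right is at most $\nb+|\alpha|+CNh\,\de S$. Apply Lemma~\ref{le:lip} at the scale $(Nh)^{-1/(d-1)}\leq\ell$. At that scale both $[\alpha]$ and $[Nh\,\de S]$ are $O((Nh)^p)$, and $(Nh)^p=N^2h^3\eta^{p-1}$. So the first term on the right of~\eqref{eq:square} is at least $J(\nb)-CN^2h^3\eta^{p-1}$. For the second, $w\geq0$ gives
\[
\int w\,\de\omega'\geq-\int w\,\de\nu'-\int w\,\de\alpha\geq-CN^2h^4+s\int f_h\,\de\ngap .
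\]
Collecting terms,
\begin{equation}\label{eq:lower}
J(\nu+\alpha)\geq\mathcal M+s\int f_h\,\de\ngap-CN^2h^3\eta^\theta .
\end{equation}
Taking $s=0$ completes the proof of~\eqref{eq:main}. For any $X$, equation~\eqref{eq:shift} gives
\[
J(\nu+\alpha)\leq W(X,\nu)-s\int f_h\,\de(\delta_X-\nb)+Cs^2/h .
\]
Combined with~\eqref{eq:lower}, this is~\eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
If $\Gamma=\emptyset$, use Lemma~\ref{le:red} with $b=\ell$, and Proposition~\ref{pr:bulk}. Otherwise take $\epsilon=1$, so that $\eta=h$ is given by~\eqref{eq:H} and $N^2h^3=N^\gamma$. Combine Lemma~\ref{le:red}, equations~\eqref{eq:main} and~\eqref{eq:G}, and Proposition~\ref{pr:bulk}. The errors $N^2h^{3+\theta}$, $N^2h^4$, $N^{2-5/(2d)}$ and $N\log N$ are all smaller than $N^\gamma$ by a power of $N$, because $d\geq3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
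By Lemma~\ref{le:red} and~\eqref{eq:main}, we have $W(X,\nu)\leq\mathcal M+CN^2h^{3+\theta}$ with probability at least $1-e^{-N}$. Choose $s=\pm Nh^{2+\theta/2}$ in~\eqref{eq:stab}. This gives $|\int f_h\,\de(\delta_X-\nu')|\leq CNh^{1+\theta/2}$. The quantity $(Nh)^{-1}\int f_h\,\de\nu'$ equals the double integral in (i) up to $O(h)$, which proves (i).

Under the assumption of (ii), equation~\eqref{eq:split} shows that every minimizer of $E$ lies in $\Sigma$ and is a neutral ground state. Lemma~\ref{le:gap} applies.
\end{proof}

\section{Approach to the transition}

Let $V(x)=v(|x|)$ be smooth and uniformly convex. Write $\Phi(x)=\varphi(|x|)$ and $\lambda=-\varphi/\varphi'$. By~\cite[Theorem~4]{CFLV19}, for $R\leq R_\star$ the measure $\rho_R$ fills $B_R$, with
\[
\rb=\frac{\Delta V+m^2(\mu(R)-V)}{\Omega_d},\qquad\sigma=\frac{c(R)}{\Omega_dR^{d-1}} .
\]
The excess charge $c(R)$ is positive for $R<R_\star$ and vanishes at $R_\star$. The pair $(\mu,c)$ solves the linear system
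\begin{gather*}
\mu-v(R)=\lambda(R)\big(v'(R)+cR^{1-d}\big),\\
c+R^{d-1}v'(R)+m^2\int_0^R(\mu-v(r))r^{d-1}\de r=1 .
\end{gather*}
Since $\mu-V=\Phi*\rho_R>0$ on $B_R$, assumption (H) holds. Differentiate the system at $R_\star$, using $\lambda'=m^2\lambda^2+(d-1)\lambda/R-1$. The result is
\begin{equation}\label{eq:der}
\mu'(R_\star)=0,\qquad c'(R_\star)=-\Omega_dR_\star^{d-1}\rho_\star .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cross}]
Let $\epsilon=1-R/R_\star\asymp z\ell$. By~\eqref{eq:der}, $\sigma\asymp\epsilon$ uniformly for $R\geq R_0$. Proposition~\ref{pr:main} therefore applies with uniform constants, and
\[
\eta\asymp z^{-d/(2(d-1))},\qquad N^2h^3\asymp N^2\ell^3z^{3(p-1)/2}.
\]
By Lemma~\ref{le:red}, it remains to compare $J(\nb)$ for the radii $R$ and $R_\star$. Let $N^2\ell^3\mathcal D$ be the error made when both values are replaced by $-\xb\int(N\rb)^q$ in their difference. Proposition~\ref{pr:bulk}, applied to each ball, gives $|\mathcal D|\leq C\ell^{-1/2}$.

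Close to the transition we use a cancellation instead. By~\eqref{eq:der}, the two bulk densities differ by $O(\epsilon^2)$ on $B_R$. Exchanging them there costs $O(N^2\ell^2\epsilon^2)$, by Lemma~\ref{le:lip}. Next split $B_{R_\star}$ into $B_R$ and a shell. To do so, remove a strip of width $O(\ell)$ and apply Lemma~\ref{le:add} with radial cutoffs; the cost is $O(N^2\ell^3)$. The contributions of $B_R$ now cancel exactly, and Proposition~\ref{pr:bulk} applies to the shell. Hence $|\mathcal D|\leq C(z^2\ell+z^{1/2})$.

Since $\min(z^2\ell,\ell^{-1/2})\leq z^{2/3}$, the two bounds give $|\mathcal D|\leq Cz^{2/3}$. This is enough, because $3(p-1)/2\geq3/4$.
\end{proof}

Theorem~\ref{th:cross} has a universal scaling form. Let $\mathcal F_N(z)$ be its left-hand side divided by $|\partial B_{R_\star}|(N\rho_\star)^{2-3/d}$. Insert~\eqref{eq:der} and the formula $F(R)=\frac12\int_R^{R_\star}c(r)^2r^{1-d}\de r$ of~\cite{CFLV18,CFLV19}. For $z_0\leq z\leq N^{1/(4d)}$ we obtain
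\begin{equation}\label{eq:tail}
\begin{split}
\mathcal F_N(z)={}&\frac{\Omega_d}6z^3-\xs z^p+\xb z-K_dz^{3(p-1)/2}\\
&+O\big(z^{3(p-1)/2-\theta}+N^{3/d-1}\log N\big).
\end{split}
\end{equation}
Neither the potential nor the screening appears in the coefficients. For $d\geq4$ the last error tends to zero, so every limit point of $\mathcal F_N$ has this tail. For $d=3$ the powers are $z^3$, $z^{3/2}$, $z$ and $z^{3/4}$, and all four exceed the error once $z\gg(\log N)^{4/3}$.

\section{Conclusions}

In dimension $d\geq3$, and under assumption (H), the pushed gas consists of a dense layer on the wall, a depleted layer, and the bulk. Each contributes one term to~\eqref{eq:S}. These terms depend on the range of the interaction only through the mean-field densities, so the universality found in~\cite{CFLV18} extends beyond the leading order. Near the transition, the corrections become comparable to the cubic term when $R_\star-R$ is of the order of the interparticle distance.

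Several questions remain. We have determined the pushed tail~\eqref{eq:tail} of the crossover, but we have not proved that $\mathcal F_N(z)$ converges at fixed $z$. We have not evaluated $\xs$ and $\xb$, which is a crystallization problem; in $d=3$ the expected minimizers are the triangular and the body-centred cubic lattices~\cite{Lewin}. Finally, (H) excludes walls that touch only part of a boundary component of the gas. There the depleted layer should close along the rim of the contact region.

\end{document}
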